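\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,linkcolor=black,citecolor=black,urlcolor=black]{hyperref}

\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator*{\argmax}{arg\,max}

\begin{document}

\title{Accelerated $R$-Linear Convergence of Barzilai--Borwein Methods on Strictly Convex Quadratics via Variable Spectral Weights}
\author{Claude}
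\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On a strictly convex quadratic with condition number $\kappa$, every
Barzilai--Borwein rule with a fixed positive spectral weight has
worst-case $R$-linear factor $(\kappa-1)/(\kappa+1)$.  We show that
varying the weight improves the order in $\kappa$.  We give a
deterministic rule that needs no eigenvalue bounds and whose stepsizes
always lie between BB2 and BB1.  It converges from every initial state
with factor $\exp(-\kappa^{-2/3}/13)$, and its prefactor is polynomial
in $\kappa$ and independent of the dimension.  If the power weights
$H^\tau$, $0\le\tau\le\ell$, are allowed and $\ell\ge24$, the exponent
$2/3$ becomes $1/2+2/\ell$.  For large $\ell$, every factor above
$(\sqrt\kappa-1)/(\sqrt\kappa+1)$ is achieved, and this threshold is
optimal among dimension-free estimates.  The proof averages logarithmic
bounds for the spectral components of the gradient against a measure
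that moves with the trajectory.
\end{abstract}

\section{Introduction}\label{sec:introduction}

Let $H=H^T\succ0$ have extreme eigenvalues $a\le b$ and condition number
$\kappa=b/a$, and let $x_*$ solve
\begin{equation}\label{eq:problem}
  \min_{x\in\R^n} f(x)=\frac12x^THx-d^Tx .
\end{equation}
Along the iteration $x_{k+1}=x_k-\alpha_kg_k$, the gradients
$g_k=H(x_k-x_*)$ evolve by
\begin{equation}\label{eq:update}
  g_{k+1}=(I-\alpha_kH)g_k .
\end{equation}
A positive spectral weight is a matrix $W=\omega(H)$ with $\omega>0$ on
the spectrum of $H$.  It defines the Barzilai--Borwein (BB) step
\begin{equation}\label{eq:weighted-step}
  \alpha_k=\frac{g_{k-1}^TWg_{k-1}}{g_{k-1}^TWHg_{k-1}} .
\end{equation}
The long step BB1 and the short step BB2 of \cite{BarzilaiBorwein1988}
correspond to $W=I$ and $W=H$.  The weights $H^\tau$, $0\le\tau\le1$,
produce exactly the stepsizes between them.

Convergence of the BB method on \eqref{eq:problem} is due to Raydan
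\cite{Raydan1993}, and $R$-linear convergence to Dai and Liao
\cite{DaiLiao2002}.  Li and Sun \cite{LiSun2021} obtained the factor
$1-1/\kappa$, which Li and Huang \cite{LiHuang} extended to a wide class
of stepsizes.  Azmi and Kunisch \cite{AzmiKunisch2020} treated arbitrary
switching between BB1 and BB2 in Hilbert space.  Our starting point is a
theorem of Yang and Yuan \cite[Theorem~3.4]{YangYuanCone2026}: there are
$C_H\ge1$ and $\rho_H\in(0,1)$ such that, for every fixed weight $W$ and
every $\alpha_0\in[b^{-1},a^{-1}]$,
\begin{equation}\label{eq:known}
  \norm{(g_k,g_{k+1})}
  \le C_H\sqrt{\kappa_2(W)}\,\rho_H^k\,\norm{(g_0,g_1)},
\end{equation}
where $\kappa_2(W)=\norm{W}_2\norm{W^{-1}}_2$.  In
\cite{YangYuanSharp2026} they identify the sharp factor, for every fixed
weight, as $(\kappa-1)/(\kappa+1)$.  Thus no fixed weight improves on
steepest descent in the worst case.  Rules that move between BB1 and BB2
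are often faster in experiments \cite{ZhouGaoDai2006,DaiHuangLiu2019},
and Dai, Huang, and Liu \cite{DaiHuangLiu2019} proved $R$-linear
convergence for all stepsizes between the two.  To our knowledge, however,
no rule of this kind was known to have a worst-case factor better than
$1-O(1/\kappa)$.

In this paper, the weight in \eqref{eq:weighted-step} is replaced by
$WH^{\tau_k}$.  Theorem~\ref{thm:main} first extends \eqref{eq:known} to
arbitrary exponents $\tau_k\ge0$, with explicit constants that depend only
on $\kappa$.  Its main content is that an explicit choice of
$\tau_k\in[0,\ell]$ gives \eqref{eq:known} with the factor
\[
  \exp\Bigl(-\frac1{13\,\kappa^{2/3}}\Bigr)\quad(\ell=1),
  \qquad
  \exp\Bigl(-\frac1{13\,\kappa^{1/2+2/\ell}}\Bigr)\quad(\ell\ge24),
\]
and with a dimension-free prefactor that is polynomial in $\kappa$ for
each $\ell$.  Stepsizes between BB2 and BB1 therefore reach relative
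accuracy $\varepsilon$ in $O(\kappa^{2/3}\log(2\kappa/\varepsilon))$
iterations, whereas a fixed weight needs order $\kappa\log(1/\varepsilon)$
in the worst case.  As $\ell\to\infty$, the rule approaches the Chebyshev
factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$.

The rule keeps an upper bound for the gradient on each band of a geometric
partition of the spectral axis.  It finds the largest bound near the
available Rayleigh quotients and takes the available quotient closest to
that band.  Several ingredients have predecessors.  Placing a root where
the residual polynomial is largest is the idea of Leja points, used for
Richardson iteration by Reichel \cite{Reichel1991}.  Estimated component
sizes guide the stepsize in \cite{ZhouGuYuan2026}, and truncation of a
target step to the BB interval appears in \cite{DaiHuangLiu2019}.  Our
averaging argument is a many-point, time-dependent relative of the
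two-endpoint certificate in \cite{YangYuanSharp2026,YangYuanLyapunov2026},
and the reduction to $W=I$ is the conjugacy of \cite{YangYuanCone2026}.
For unrestricted stepsizes, the Chebyshev factor is classical
\cite{Young1953}, and it is also attained asymptotically by
arcsine-distributed reciprocal steps
\cite{PronzatoZhigljavsky2011,ZhigljavskyPronzatoBukina2013}.  The
difficulty here is that the trajectory dictates which steps are available,
so their distribution cannot be prescribed.

Section~\ref{sec:envelopes} proves a decay principle for general gradient
iterations.  Section~\ref{sec:BB} defines the rule, verifies the hypothesis
of that principle, and derives the convergence estimates together with two
lower bounds.

\section{Spectral envelopes and anchored steps}\label{sec:envelopes}

Let $N\ge2$, and let $g_0,\ldots,g_N$ be nonzero vectors satisfying
\eqref{eq:update} with $\nu_k:=1/\alpha_k\in[a,b]$.  Fix $Q>1$ and put
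$\Gamma:=\{Q^i:i\in\mathbb Z\}$.  For $t\in\Gamma$, let $P_t$ be the
spectral projector of $H$ for the band $[t,Qt)$.  Define
\begin{equation}\label{eq:phi}
  \varphi(s):=\log\max\{1-s,\ Qs-1\},\qquad s\ge0 .
\end{equation}
On $[0,2/(1+Q)]$ this function equals $\log(1-s)$, and on
$[2/(1+Q),\infty)$ it equals $\log(Qs-1)$.  It is concave on each of these
intervals, and its minimum is $\log\frac{Q-1}{Q+1}$.

The \emph{envelope} of the trajectory is given, for $t\in\Gamma$, by
\begin{equation}\label{eq:envelope}
  E_0(t):=\norm{g_0},\qquad
  E_{k+1}(t):=\min\bigl\{\norm{g_{k+1}},\ e^{\varphi(t/\nu_k)}E_k(t)\bigr\}.
\end{equation}
It is positive.  Since $|1-\lambda/\nu|\le e^{\varphi(t/\nu)}$ for
$\lambda\in[t,Qt)$, induction gives
\begin{equation}\label{eq:envelope-bounds}
  \norm{P_tg_k}\le E_k(t)\le\norm{g_k}.
\end{equation}

\begin{definition}\label{def:anchored}
Let $0<p<1<q$ and $D\ge0$.  The trajectory is \emph{$(p,q,D)$-anchored} if
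for each $j=1,\ldots,N-1$ there is $t_j\in\Gamma$ with
\begin{equation}\label{eq:anchored}
  p\nu_j\le t_j\le q\nu_j,\qquad
  E_{j+1}(t_j)\ge e^{-D}\norm{g_{j+1}} .
\end{equation}
\end{definition}

For a finite nonempty set $F\subset(0,\infty)$ and a function $h$ on $F$,
let $I_Fh$ be the continuous function on $[0,\infty)$ that vanishes at $0$,
agrees with $h$ on $F$, is affine between consecutive points of
$F\cup\{0\}$, and is constant on $[\max F,\infty)$.  A \emph{test measure}
is a nonzero positive Borel measure $m$ on $(0,\infty)$ for which
\[
  M(t):=\int\min\{s/t,1\}\,dm(s)
\]
is finite for all $t>0$.  The function $M$ is positive and nonincreasing.

\begin{theorem}\label{thm:averaging}
Let the trajectory be $(p,q,D)$-anchored, let $m$ be a test measure, and let
$\eta>0$.  Suppose that
\begin{equation}\label{eq:test}
  \int I_F\bigl[\varphi(\cdot/\nu)\bigr]\,dm\le-\eta
\end{equation}
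for every $\nu\in[a,b]$ and every finite $F\subset(0,qb]$ that meets
$[p\nu,q\nu]$.  Then
\begin{equation}\label{eq:averaging}
  \min_{2\le j\le N}\log\frac{\norm{g_j}}{\norm{g_1}}
  \le DK-\frac{(N-1)\eta}{M(pa)},
  \qquad
  K:=\max_{t\in\Gamma\cap[pa,qb]}\ \sum_{t'\in\Gamma\cap[t,qb]}\frac{M(t')}{M(t)} .
\end{equation}
\end{theorem}

\begin{proof}
Write $y_j=\log\norm{g_j}$ and $\psi_j(t)=\log E_j(t)-y_j\le0$.  By
\eqref{eq:envelope},
\begin{equation}\label{eq:one-step}
  (y_{j+1}-y_j)+\bigl(\psi_{j+1}(t)-\psi_j(t)\bigr)\le\varphi(t/\nu_j).
\end{equation}
We average this inequality over the present and future anchors.  For
$1\le j\le N-1$, set
\[
  F_j:=\{t_j,\ldots,t_{N-1}\}\subset[pa,qb],\qquad
  w_j(t):=\int I_{F_j}\mathbf 1_{\{t\}}\,dm\quad(t\in F_j).
\]
The function $I_F\mathbf 1_{\{t\}}$ is nonnegative and can only increase
when a point other than $t$ is deleted from $F$.  For $F=\{t\}$ it equals
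$\min\{s/t,1\}$.  Hence $0\le w_j(t)\le M(t)$, and $w_j(t)$ is nondecreasing
in $j$ as long as $t\in F_j$.  The total weight
\[
  M_j:=\sum_{t\in F_j}w_j(t)=\int I_{F_j}1\,dm=M(\min F_j)
\]
is nonincreasing in $j$.

Multiply \eqref{eq:one-step} by $w_j(t)$ and sum over $t\in F_j$ and over
$j$.  Since $t_j\in F_j$, assumption \eqref{eq:test} applies at each step
and gives
\begin{equation}\label{eq:summed}
  \sum_{j=1}^{N-1}M_j(y_{j+1}-y_j)
  +\sum_{t\in F_1}\sum_{j=1}^{J(t)}w_j(t)\bigl(\psi_{j+1}(t)-\psi_j(t)\bigr)
  \le-(N-1)\eta,
\end{equation}
where $J(t)$ is the last index $j$ with $t_j=t$.  With $M_N:=0$, the first
sum equals
\[
  \sum_{j=1}^{N-1}(M_j-M_{j+1})(y_{j+1}-y_1)
  \ge M_1\min_{2\le j\le N}(y_j-y_1).
\]
Fix $t\in F_1$, and put $J=J(t)$ and $w_0(t)=0$.  The corresponding inner
sum in \eqref{eq:summed} equals
\[
  w_J(t)\psi_{J+1}(t)-\sum_{j=1}^{J}\bigl(w_j(t)-w_{j-1}(t)\bigr)\psi_j(t)
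  \ge w_J(t)\psi_{J+1}(t)\ge-DM(t),
\]
where the last step uses $t=t_J$ and \eqref{eq:anchored}.  Finally,
$\sum_{t\in F_1}M(t)\le KM_1$ and $0<M_1\le M(pa)$.  Dividing
\eqref{eq:summed} by $M_1$ proves \eqref{eq:averaging}.
\end{proof}

\subsection{Concave majorants}\label{subsec:majorants}

From now on, $\ell\in\{1\}\cup[24,\infty)$, and the parameters are
\begin{equation}\label{eq:parameters}
  (p_0,q,Q,\beta):=
  \begin{cases}
    \bigl(\frac14,\ \frac43,\ \frac{51}{50},\ \frac23\bigr),&\ell=1,\\[0.4em]
    \bigl(1-\frac2\ell,\ 1+\frac2\ell,\ 1+\frac1{\ell^2},\ \frac12+\frac2\ell\bigr),&\ell\ge24,
  \end{cases}
  \qquad p:=\frac{p_0}{Q}.
\end{equation}
In both cases $p\ge25/102$ and $1/2<\beta\le2/3$.  The next two lemmas
reduce \eqref{eq:test}, which involves arbitrary sets $F$, to two explicit
integrals.

\begin{lemma}\label{lem:majorants}
There are functions $\Phi_-$ and $\Phi_+$ on $[0,\infty)$ with the following
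properties.
\begin{enumerate}
\item[\textnormal{(i)}] $\Phi_\pm\ge\varphi$, with equality on $[4,\infty)$.
\item[\textnormal{(ii)}] $\Phi_-$ is concave and nondecreasing on
$[p,\infty)$, and $\Phi_+$ is concave on $[0,q]$.
\item[\textnormal{(iii)}] $\int_0^\infty\Phi_\pm(s)s^{-1-\beta}\,ds\le0$, and
both integrals converge absolutely.
\end{enumerate}
If $\ell\ge24$, they also satisfy
\begin{equation}\label{eq:majorant-bound}
  \Phi_\pm(s)\le\log\max\Bigl\{|1-s|,\frac8\ell\Bigr\}
  +\frac1{6\ell}\mathbf 1_{[2/3,\infty)}(s).
\end{equation}
\end{lemma}

\begin{proof}
Each $\Phi_\pm$ will be affine on one closed interval and equal to $\varphi$
elsewhere.  It will be $O(s)$ at zero and $O(\log s)$ at infinity, which
gives absolute convergence.

\emph{The case $\ell=1$.}  Here $p=25/102$ and $Qq=1.36$.  Set
\[
  \Phi_-(s)=\frac{Qs-1}{e}\quad\text{on }\Bigl[p,\frac{1+e}{Q}\Bigr],
  \qquad
  \Phi_+(s)=\frac sq\log0.36\quad\text{on }[0,q].
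\]
The first line is tangent to $\log(Qs-1)$ at $s=(1+e)/Q$.  It is increasing,
and $\Phi_-(p)=-3/(4e)>-0.276>\log(1-p)$, so on its interval it lies above
both branches of $\varphi$.  On $[0,q]$ we have $\Phi_+(s)\ge-s$ and
$\Phi_+(s)\ge\log(Qq-1)$, so the same is true of the second line.  This
proves (i) and (ii).

For $z>1$, expansion in a geometric series gives
\[
  G(z):=\int_z^\infty\frac{y^{-2/3}}{y-1}\,dy
  =\sum_{i\ge0}\frac{z^{-2/3-i}}{i+2/3}
  \le z^{-2/3}\Bigl(\frac32+\log\frac z{z-1}\Bigr).
\]
Integrating by parts and substituting $y=Qs$, we obtain
\begin{align*}
  \frac23\int_0^\infty\Phi_+(s)s^{-5/3}\,ds
  &=3q^{-2/3}\log0.36+Q^{2/3}G(Qq)\\
  &\le q^{-2/3}\Bigl(3\log0.36+\frac32+\log\frac{34}9\Bigr)
  \le q^{-2/3}(-3.06+1.5+1.33)<0
\end{align*}
and
\begin{align*}
  \frac23\int_p^\infty\Phi_-(s)s^{-5/3}\,ds
  &=Q^{2/3}\Bigl(-\frac{3\cdot4^{2/3}}{4e}
    +\frac3e\bigl((1+e)^{1/3}-4^{-1/3}\bigr)+G(1+e)\Bigr)\\
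  &\le1.02\,(-0.695+1.015+0.756)<1.1 .
\end{align*}
On $[0,p)$ we have $\Phi_-(s)=\log(1-s)\le-s$, so
\[
  \frac23\int_0^p\Phi_-(s)s^{-5/3}\,ds\le-2p^{1/3}<-1.25 .
\]
This proves (iii).

\emph{The case $\ell\ge24$.}  Put $\delta=8/\ell\le1/3$ and set
\begin{align*}
  \Phi_-(s)&=\log\delta-1+\frac{Qs-1}{\delta}
     &&\text{on }\Bigl[p,\frac{1+\delta}{Q}\Bigr],\\
  \Phi_+(s)&=\log\delta-1+\frac{1-s}{\delta}
     &&\text{on }[1-\delta,q].
\end{align*}
These lines are tangent to $\log(Qs-1)$ at $(1+\delta)/Q$ and to $\log(1-s)$
at $1-\delta$, respectively.  Their smallest values on these intervals are
\[
  \Phi_-(p)=\Phi_+(q)=\log\delta-\frac54>\log\frac{2.2}{\ell},
\]
while $1-p$ and $Qq-1$ are both less than $2.1/\ell$.  Each line therefore
also lies above the other branch of $\varphi$, and (i) and (ii) follow.

For $s<2/3$, both sides of \eqref{eq:majorant-bound} equal $\log(1-s)$.  For
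$s\ge2/3$, put $r=\max\{|1-s|,\delta\}$.  The affine pieces are at most
$\log\delta\le\log r$.  Moreover, $1-s\le r$ and
\[
  Qs-1\le r+\frac{1+r}{\ell^2}
  \le r\Bigl(1+\frac{1+\delta}{\delta\ell^2}\Bigr)
  \le r\Bigl(1+\frac1{6\ell}\Bigr).
\]
This proves \eqref{eq:majorant-bound}.  We now use the classical integral
\[
  \int_0^\infty\log|1-s|\,s^{-1-\beta}\,ds=\frac\pi\beta\cot\pi\beta,
  \qquad0<\beta<1 .
\]
For our $\beta$, its value is $-(\pi/\beta)\tan(2\pi/\ell)\le-3\pi^2/\ell$.
We have $s^{-1-\beta}\le2$ on $[2/3,1]$, $s^{-1-\beta}\le1$ on $[1,\infty)$,
and $\int_0^\delta\log(\delta/y)\,dy=\delta$.  Replacing $|1-s|$ by
$\max\{|1-s|,\delta\}$ thus adds at most $3\delta=24/\ell$ to the integral.
The last term of \eqref{eq:majorant-bound} adds
$(3/2)^\beta/(6\ell\beta)\le1/(2\ell)$.  Since $24.5<3\pi^2$, (iii) follows.
\end{proof}

\begin{lemma}\label{lem:interpolation}
If a finite set $F\subset(0,\infty)$ meets $[p,q]$, then either
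$I_F\varphi\le\Phi_-$ on $[0,\infty)$ or $I_F\varphi\le\Phi_+$ on
$[0,\infty)$.
\end{lemma}

\begin{proof}
Choose $s_0\in F\cap[p,q]$ and recall that $\varphi(0)=0$.  Suppose first
that $s_0\le2/(1+Q)$.  Then $\varphi$ is concave on $[0,s_0]$, so
$I_F\varphi\le\varphi\le\Phi_-$ there.  On $[s_0,\infty)$, the function
$\Phi_-$ is concave and nondecreasing, and it dominates $\varphi$ at the
nodes.  It therefore dominates every chord of $I_F\varphi$ as well as the
final constant piece.

If $s_0>2/(1+Q)$, then $\varphi$ itself is concave and nondecreasing on
$[s_0,\infty)$, so $I_F\varphi\le\varphi\le\Phi_+$ there.  On $[0,s_0]$,
concavity of $\Phi_+$ gives $I_F\varphi\le\Phi_+$.
\end{proof}

\subsection{Two test measures}\label{subsec:measures}

Write $c_\kappa:=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ for the Chebyshev factor.

\begin{corollary}\label{cor:anchored-rate}
Every $(p,q,D)$-anchored trajectory with the parameters
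\eqref{eq:parameters} satisfies
\begin{equation}\label{eq:power-rate}
  \min_{2\le j\le N}\norm{g_j}
  \le\exp\Bigl(\frac{D}{1-Q^{-\beta}}-\frac{N-1}{13\,\kappa^\beta}\Bigr)\norm{g_1}.
\end{equation}
If $\kappa>1$ and $\rho\in(c_\kappa,1)$, there is $\ell_0(\kappa,\rho)\ge24$
such that, for $\ell\ge\ell_0$, it also satisfies
\begin{equation}\label{eq:chebyshev-rate}
  \min_{2\le j\le N}\norm{g_j}\le e^{DK_0}\rho^{N-1}\norm{g_1},
  \qquad K_0:=1+\frac{\log(q\kappa/p)}{\log Q}.
\end{equation}
\end{corollary}

\begin{proof}
Let $\nu$ and $F$ be as in \eqref{eq:test}, and put $h=I_{F/\nu}\varphi$.
Then $I_F[\varphi(\cdot/\nu)](s)=h(s/\nu)$, and
Lemma~\ref{lem:interpolation} gives $h\le\Phi$ for some
$\Phi\in\{\Phi_-,\Phi_+\}$.

First take $dm=s^{-1-\beta}\,ds$.  Then $M(t)=t^{-\beta}/(\beta(1-\beta))$
and $K\le(1-Q^{-\beta})^{-1}$.  Put $s_*=4b/\nu\ge4$.  The function $h$ is
constant on $[s_*,\infty)$, so for $s\ge s_*$,
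\[
  h(s)=h(s_*)\le\log(Qs_*-1)\le\log(Qs-1)-\log\frac s{s_*}
  =\Phi(s)-\log\frac s{s_*}.
\]
By Lemma~\ref{lem:majorants}(iii),
\[
  \int_0^\infty h(s/\nu)s^{-1-\beta}\,ds
  \le-\nu^{-\beta}\int_{s_*}^\infty s^{-1-\beta}\log\frac s{s_*}\,ds
  =-\frac{(4b)^{-\beta}}{\beta^2}=:-\eta .
\]
Moreover,
\[
  \frac{\eta}{M(pa)}=\frac{1-\beta}{\beta}\Bigl(\frac p{4\kappa}\Bigr)^\beta
  \ge\frac12\Bigl(\frac{25}{408}\Bigr)^{2/3}\kappa^{-\beta}
  >\frac1{13\,\kappa^\beta}.
\]
Theorem~\ref{thm:averaging} now gives \eqref{eq:power-rate}.

Next let $m$ be the law of $1/Z$, where $Z$ has the arcsine distribution on
$[b^{-1},a^{-1}]$.  Then $M\le1$, and $K\le K_0$ because $M$ is
nonincreasing.  The logarithmic potential of the arcsine distribution
\cite{SaffTotik1997} satisfies
\[
  \mathbb E\log|Z-z|=\log\frac{a^{-1}-b^{-1}}4\quad(b^{-1}\le z\le a^{-1}),
  \qquad
  \mathbb E\log Z=\log\frac{(a^{-1/2}+b^{-1/2})^2}4 .
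\]
Subtracting these identities, with $z=1/\nu$, gives
$\int\log|1-s/\nu|\,dm(s)=\log c_\kappa$ for all $\nu\in[a,b]$.  As
$\ell\to\infty$, the continuous functions
\[
  \nu\longmapsto\int\log\max\{|1-s/\nu|,\,8/\ell\}\,dm(s)+\frac1{6\ell}
\]
decrease to this constant.  By Dini's theorem the convergence is uniform on
$[a,b]$.  In view of \eqref{eq:majorant-bound}, condition \eqref{eq:test}
holds with $\eta=-\log\rho$ for all $\ell\ge\ell_0$.  By scaling, $\ell_0$
depends only on $\kappa$ and $\rho$.  Theorem~\ref{thm:averaging} gives
\eqref{eq:chebyshev-rate}.
\end{proof}

\section{BB dynamics with variable spectral weights}\label{sec:BB}

Fix a positive spectral weight $W$ and write $\norm{u}_W:=\norm{W^{1/2}u}$.
For $u\ne0$ and $\tau\ge0$, put
\begin{equation}\label{eq:Rayleigh}
  R_\tau(u):=\frac{u^TWH^{\tau+1}u}{u^TWH^\tau u}\in[a,b].
\end{equation}
By H\"older's inequality, $\tau\mapsto\log(u^TWH^\tau u)$ is convex.  Hence
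the continuous function $\tau\mapsto R_\tau(u)$ is nondecreasing.  We study
the recurrence
\begin{equation}\label{eq:recurrence}
  g_{k+1}=(I-\alpha_kH)g_k,\qquad
  \alpha_0\in[b^{-1},a^{-1}],\qquad
  \alpha_k=\frac1{R_{\tau_k}(g_{k-1})}\quad(k\ge1),
\end{equation}
where $\tau_k\ge0$.  Once a gradient vanishes, all later gradients are zero.
Step $k$ is \eqref{eq:weighted-step} with the weight $WH^{\tau_k}$, and the
initial pairs $(g_0,g_1)$ are exactly the compatible states of
\cite{YangYuanCone2026}.  As before, $\nu_k=1/\alpha_k$.

Because $W^{1/2}$ commutes with $H$, the vectors $W^{1/2}g_k$ satisfy
\eqref{eq:recurrence} with the weight $I$ and with the same stepsizes and
exponents.  It therefore suffices to prove statements in the norm
$\norm{\cdot}_W$ for $W=I$.

\subsection{Stability for arbitrary exponents}\label{subsec:stability}

Corollary~\ref{cor:anchored-rate} controls only the smallest gradient so
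far.  The following estimate transfers such a bound to the last gradient.
Its decay factor is essentially that of \cite{LiSun2021,LiHuang}.  What we
need from it is the polynomial, dimension-free prefactor.

\begin{proposition}\label{prop:stability}
Let $\theta:=\max\{1/2,\,1-1/\kappa\}$.  Every trajectory of
\eqref{eq:recurrence} satisfies
\begin{equation}\label{eq:stability}
  \norm{g_k}_W\le16\,\kappa^{13}\,\theta^{\,k-k'}\norm{g_{k'}}_W,
  \qquad0\le k'\le k .
\end{equation}
\end{proposition}

\begin{proof}
A tail of a trajectory is again a trajectory, so we may assume $k'=0$,
$W=I$, and $g_k\ne0$.  We select indices backward in time, beginning with
$k_0=k$.  Given $k_i$, put $s_i=\nu_{k_i+1}$, and let $k_{i+1}$ be the
largest integer $j\in[0,k_i)$ with $\nu_{j+1}<\frac34s_i$.  Let $r$ be the
first $i$ for which no such $j$ exists, and set $k_{r+1}=0$ and
$s_{r+1}=s_{r+2}=a$.  The numbers $s_i\in[a,b]$ are nonincreasing, and
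$(4/3)^r\le\kappa$.

Fix $i\le r$, and let $\Pi$ be the spectral projector of $H$ for
$[0,\frac98s_i]$.  Since $s_i\ge R_0(g_{k_i})$,
\[
  s_i\norm{g_{k_i}}^2\ge g_{k_i}^THg_{k_i}
  \ge\tfrac98s_i\norm{(I-\Pi)g_{k_i}}^2 .
\]
Thus $\norm{g_{k_i}}\le3\norm{\Pi g_{k_i}}$.

Consider the steps $j$ with $k_{i+1}\le j<k_i$.  If $j\ge k_{i+1}+2$, then
$\nu_j\ge\frac34s_i$, so $I-H/\nu_j$ has norm at most $\theta$ on the range
of $\Pi$.  At most two steps remain, and for them
\[
  \nu_{k_{i+1}+1}\ge s_{i+1},\qquad\nu_{k_{i+1}}\ge s_{i+2}.
\]
The first inequality follows from the definitions, and the second is trivial
when $i+2>r$.  When $i+2\le r$, either $k_{i+1}-1=k_{i+2}$, in which case
equality holds, or $\nu_{k_{i+1}}\ge\frac34s_{i+1}>s_{i+2}$.  If $\nu\ge s$
and $s\le s_i$, then the norm of $I-H/\nu$ on the range of $\Pi$ is at most
$\frac98s_i/s\le\frac94\theta s_i/s$.  Since $3(9/4)^2<16$, we conclude that
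\[
  \norm{g_{k_i}}
  \le16\,\frac{s_i^2}{s_{i+1}s_{i+2}}\,
  \theta^{\,k_i-k_{i+1}}\norm{g_{k_{i+1}}}.
\]
Multiply these inequalities for $i=0,\ldots,r$.  The quotients telescope to
$s_0^2s_1/a^3\le\kappa^3$, and $16^r\le(4/3)^{10r}\le\kappa^{10}$.  This
proves \eqref{eq:stability}.
\end{proof}

\subsection{The envelope rule}\label{subsec:rule}

\begin{definition}\label{def:rule}
Let $\ell\in\{1\}\cup[24,\infty)$, take the parameters
\eqref{eq:parameters}, and compute the envelope \eqref{eq:envelope} in the
norm $\norm{\cdot}_W$.  At step $k\ge1$, the \emph{envelope rule of width
$\ell$} sets $L_k=R_0(g_{k-1})$ and $S_k=R_\ell(g_{k-1})$, and chooses
\begin{equation}\label{eq:rule}
  t_k\in\argmax_{t\in\Gamma\cap[pL_k,\,qS_k]}E_{k-1}(t),
  \qquad
  \frac1{\alpha_k}=\min\bigl\{S_k,\max\{L_k,t_k\}\bigr\}.
\end{equation}
Ties are broken arbitrarily.
\end{definition}

The search set is finite, and it is nonempty because $q/p\ge Q$.  Since
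$\nu_k\in[L_k,S_k]$, the rule is an instance of \eqref{eq:recurrence} with
$\tau_k\in[0,\ell]$.  The exponent $\tau_k$ never has to be computed.

\begin{remark}\label{rem:cost}
For $W=I$ and $\ell=1$, the numbers $1/L_k$ and $1/S_k$ are the BB1 and BB2
steps, and the rule uses only these steps and the gradient norms.  All
inspected grid points lie in $[pa,qb]$, so there are $O(\log2\kappa)$ of
them.  When a point is first inspected, its envelope can be computed from
the stored scalars $\alpha_j$ and $\norm{g_j}$, and afterwards it is updated
once per step.  Thus $a$ and $b$ need not be known, and $k$ iterations
require $O(k\log2\kappa)$ additional scalar operations.  For $\ell\ge24$,
the rule also needs the higher moments that define $S_k$.
\end{remark}

The reason for using two quotients is that, together, they locate a part of
the gradient in the spectrum.  A single quotient may lie in the middle of a
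wide spectral gap.

\begin{lemma}\label{lem:window}
Let $W=I$, $u\ne0$, $L=R_0(u)$, and $S=R_\ell(u)$.  The spectral projector
$\Pi$ of $H$ for $[p_0L,qS]$ satisfies
$\norm{\Pi u}^2\ge\norm{u}^2/(8\kappa^{2\ell})$.
\end{lemma}

\begin{proof}
Let $\mu$ be the spectral probability measure of $u$, so that
\[
  \mu_\tau:=\int\lambda^\tau\,d\mu(\lambda)=\frac{u^TH^\tau u}{u^Tu}.
\]
We must bound $\mu([p_0L,qS])$ from below.

If $\ell=1$, then $\mu_1=L$ and $\mu_2=LS$, and therefore
\[
  \int\Bigl(\lambda-\frac L4\Bigr)\Bigl(\frac{4S}3-\lambda\Bigr)\,d\mu(\lambda)
  =\frac{L^2}4 .
\]
The integrand is negative outside $[L/4,4S/3]$ and at most $4S^2/9$ inside.
This interval thus has mass at least $9L^2/(16S^2)\ge9/(16\kappa^2)$.

If $\ell\ge24$, convexity of $\log\mu_\tau$ gives
$\mu_{\ell/2}\ge L^{\ell/2}$ and $\mu_\ell\le S^{\ell/2}\mu_{\ell/2}$.  Under
the probability measure
$d\tilde\mu=\lambda^{\ell/2}\,d\mu/\mu_{\ell/2}$, both
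$(L/\lambda)^{\ell/2}$ and $(\lambda/S)^{\ell/2}$ then have mean at most one.
By Markov's inequality,
\[
  \tilde\mu([p_0L,qS])\ge1-p_0^{\ell/2}-q^{-\ell/2}
  \ge1-\frac1e-\frac12>\frac18 .
\]
The claim follows because $d\tilde\mu/d\mu\le\kappa^{\ell/2}$.
\end{proof}

\begin{proposition}\label{prop:rule-anchored}
Let $W=I$, and let $g_0,\ldots,g_N$ be generated by the envelope rule of
width $\ell$, with $N\ge2$ and $g_N\ne0$.  This trajectory is
$(p,q,D)$-anchored with
\begin{equation}\label{eq:D}
  D:=\frac12\log\bigl(8B\kappa^{2\ell}\bigr)
     +2\log\frac{\kappa(Q+1)}{Q-1},
  \qquad B:=2+\frac{\log\kappa}{\log Q}.
\end{equation}
\end{proposition}

\begin{proof}
Let $1\le j\le N-1$, and take $t_j$ from \eqref{eq:rule}.  Either
$\nu_j=t_j$, or $\nu_j=L_j$ and $t_j\in[pL_j,L_j]$, or $\nu_j=S_j$ and
$t_j\in[S_j,qS_j]$.  In each case $p\nu_j\le t_j\le q\nu_j$.

Since $p=p_0/Q$, the bands $[t,Qt)$ with $t\in\Gamma\cap[pL_j,qS_j]$ cover
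$[p_0L_j,qS_j]$.  At most $B$ of them meet $[a,b]$.  By
Lemma~\ref{lem:window}, one of them satisfies
$\norm{P_tg_{j-1}}^2\ge\norm{g_{j-1}}^2/(8B\kappa^{2\ell})$.  The maximality
of $t_j$ and \eqref{eq:envelope-bounds} give
\[
  \frac{E_{j-1}(t_j)}{\norm{g_{j-1}}}\ge\bigl(8B\kappa^{2\ell}\bigr)^{-1/2}.
\]
It remains to account for the delay.  Since
$\norm{g_{k+1}}\le\kappa\norm{g_k}$ and $e^\varphi\ge(Q-1)/(Q+1)$, the
recursion \eqref{eq:envelope} yields
\[
  \frac{E_{k+1}(t)}{\norm{g_{k+1}}}
  \ge\frac{Q-1}{\kappa(Q+1)}\cdot\frac{E_k(t)}{\norm{g_k}} .
\]
Applying this for $k=j-1$ and $k=j$ proves \eqref{eq:anchored}.
\end{proof}

\subsection{State-uniform accelerated convergence}\label{subsec:main}

Write $z_k:=(g_k,g_{k+1})$ and
$\norm{z_k}:=(\norm{g_k}^2+\norm{g_{k+1}}^2)^{1/2}$.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property.  For every
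dimension $n$, every $H\succ0$, every positive spectral weight $W$, and every
initial pair, the trajectory of \eqref{eq:recurrence} satisfies
\begin{equation}\label{eq:main}
  \norm{z_k}\le A\sqrt{\kappa_2(W)}\,\rho^k\norm{z_0},\qquad k\ge0,
\end{equation}
in each of the following cases.
\begin{enumerate}
\item[\textnormal{(i)}]
The exponents $\tau_k\ge0$ are arbitrary, $A=16\kappa^{13}$, and
$\rho=\max\{1/2,\,1-1/\kappa\}$.
\item[\textnormal{(ii)}]
The envelope rule of width $1$ is used, and
\[
  A=(2\kappa)^C,\qquad\rho=\exp\Bigl(-\frac1{13\,\kappa^{2/3}}\Bigr).
\]
For $W=I$, every stepsize $\alpha_k$ with $k\ge1$ lies between BB2 and BB1.
\item[\textnormal{(iii)}]
The envelope rule of width $\ell\ge24$ is used, and
\[
  A=(2\kappa)^{C\ell^3},\qquad
  \rho=\exp\Bigl(-\frac1{13\,\kappa^{1/2+2/\ell}}\Bigr).
\]
\item[\textnormal{(iv)}]
The number $\rho\in(c_\kappa,1)$ is arbitrary, the envelope rule of width
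$\ell\ge\ell_0(\kappa,\rho)$ is used, and $A$ depends only on $\kappa$,
$\ell$, and $\rho$.
\end{enumerate}
\end{theorem}

\begin{proof}
Passing from $g_k$ to $W^{1/2}g_k$ turns the recurrence and the envelope rule
into those for $W=I$.  Returning to the Euclidean norm costs the factor
$\norm{W^{1/2}}_2\norm{W^{-1/2}}_2=\sqrt{\kappa_2(W)}$.  We may therefore
assume $W=I$.  We may also assume $\kappa>1$, since otherwise $g_1=0$.

Part (i) follows by applying Proposition~\ref{prop:stability} from $g_0$ to
$g_k$ and from $g_1$ to $g_{k+1}$.

For (ii) and (iii), let $N\ge2$ and $g_N\ne0$.
Propositions~\ref{prop:stability} and~\ref{prop:rule-anchored}, together with
\eqref{eq:power-rate}, give
\begin{equation}\label{eq:last-iterate}
  \norm{g_N}\le16\kappa^{13}\min_{2\le j\le N}\norm{g_j}
  \le16\kappa^{13}
  \exp\Bigl(\frac D{1-Q^{-\beta}}-\frac{N-1}{13\,\kappa^\beta}\Bigr)\norm{g_1}.
\end{equation}
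The resulting bound on $\norm{g_N}$ is trivially true when $N=1$ or $g_N=0$.
By \eqref{eq:parameters}, $1/(50\ell^2)\le Q-1\le1/50$ and $\beta>1/2$.
Hence $D=O(\ell\log2\kappa)$ and $(1-Q^{-\beta})^{-1}=O(\ell^2)$, with
absolute implied constants.  Taking $N=k$ and $N=k+1$ proves \eqref{eq:main}
for $k\ge1$ with $A=(2\kappa)^{C\ell^3}$.  The case $k=0$ holds because
$A\ge1$.

Part (iv) follows in the same way from \eqref{eq:chebyshev-rate}, since $D$
and $K_0$ depend only on $\kappa$ and $\ell$.
\end{proof}

With $\tau_k\equiv0$, part (i) contains \eqref{eq:known}.  The factor in
(ii) is smaller than the sharp fixed-weight factor $(\kappa-1)/(\kappa+1)$
for $\kappa\ge18000$, and (iv) gives a smaller factor for every $\kappa>1$.
The constants have not been optimized, and the value of $C$ produced by the
proof is large.

\begin{corollary}\label{cor:complexity}
In each case of Theorem~\ref{thm:main},
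\[
  \norm{x_k-x_*}\le\frac{A\sqrt{\kappa_2(W)}}{a}\,\rho^k\norm{z_0},
  \qquad
  f(x_k)-f(x_*)\le\frac{A^2\kappa_2(W)}{2a}\,\rho^{2k}\norm{z_0}^2 .
\]
Let $W=I$ and $\varepsilon\in(0,1)$.  Under the envelope rule,
$\norm{g_k}\le\varepsilon\norm{g_0}$ for all $k\ge k_\varepsilon$, where
\[
  k_\varepsilon=
  \begin{cases}
    O\bigl(\kappa^{2/3}\log(2\kappa/\varepsilon)\bigr),&\ell=1,\\[0.2em]
    O\bigl(\sqrt\kappa\,(\log(1/\varepsilon)+\log^42\kappa)\bigr),
      &\ell=\max\{24,\,2\log\kappa\},
  \end{cases}
\]
and the implied constants are absolute.
\end{corollary}

\begin{proof}
The first two bounds follow from $x_k-x_*=H^{-1}g_k$ and
$f(x_k)-f(x_*)=\frac12g_k^TH^{-1}g_k$.  For the iteration counts, insert
$\norm{z_0}\le2\kappa\norm{g_0}$ into \eqref{eq:main}, and note that
$\kappa^{2/\ell}\le e$ when $\ell\ge2\log\kappa$.
\end{proof}

\begin{remark}\label{rem:first-step}
The condition on $\alpha_0$ is met by the steepest descent step.  An
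arbitrary positive first step is also allowed: take $\alpha_1=1/R_0(g_0)$
and start the rule from the pair $(g_1,g_2)$.  The estimates then hold with
all indices shifted by one.
\end{remark}

\subsection{Lower bounds}\label{subsec:lower}

The envelope rule is discontinuous and depends on the whole history.  The
next proposition shows that a continuous rule with a fixed gradient memory
cannot replace it.  The orbit used is the two-eigenvalue orbit of
\cite{LiSun2021,YangYuanSharp2026}.

\begin{proposition}\label{prop:continuous}
Let $\kappa>1$ and $r\ge1$.  Suppose that
$\alpha_k=\mathcal A(g_{k-r},\ldots,g_k)$ for $k\ge r$, where $\mathcal A$ is
continuous on tuples of nonzero vectors.  Assume that $\mathcal A$ is
unchanged when all its arguments are multiplied by the same positive scalar,
or by the same orthogonal matrix commuting with $H$.  Assume also that
$\mathcal A=1/\lambda$ when all its arguments are eigenvectors for the
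eigenvalue $\lambda$.  Then some trajectory with $g_0\ne0$ and
$\alpha_0=\cdots=\alpha_{r-1}=2/(a+b)$ satisfies
\[
  \norm{g_k}=\Bigl(\frac{\kappa-1}{\kappa+1}\Bigr)^k\norm{g_0},\qquad k\ge0 .
\]
\end{proposition}

\begin{proof}
Let $v_a$ and $v_b$ be unit eigenvectors for $a$ and $b$.  Put
$\gamma=(\kappa-1)/(\kappa+1)$ and $U=I-2v_bv_b^T$.  The matrix $U$ is
orthogonal and commutes with $H$, and $I-\frac2{a+b}H=\gamma U$ on the span
of $v_a$ and $v_b$.  For $u=\cos\xi\,v_a+\sin\xi\,v_b$, the value
$\mathcal A(u,\gamma Uu,\ldots,\gamma^rU^ru)$ is continuous in $\xi$.  It
equals $1/a$ at $\xi=0$ and $1/b$ at $\xi=\pi/2$, so it equals $2/(a+b)$ for
some $\xi$.  Take $g_0=u$ for this $\xi$.  The invariances and induction give
$\alpha_k=2/(a+b)$ and $g_k=\gamma^kU^kg_0$ for all $k$.
\end{proof}

This covers all fixed weights, all fixed convex combinations of BB1 and BB2,
and their geometric mean.

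\begin{remark}\label{rem:optimal}
The threshold $c_\kappa$ in Theorem~\ref{thm:main}(iv) cannot be lowered by
any choice of stepsizes.  We recall the classical argument.  Fix $\kappa>1$
and $k\ge1$.  Let $\lambda_0,\ldots,\lambda_k$ be the extreme points of the
Chebyshev polynomial $T_k$ transplanted to $[a,b]$, and let
$l_0,\ldots,l_k$ be their Lagrange polynomials.  The signs of $l_i(0)$
alternate, so
\[
  \Lambda:=\sum_i|l_i(0)|=T_k\Bigl(\frac{\kappa+1}{\kappa-1}\Bigr)
  \le c_\kappa^{-k}.
\]
Take $H=\operatorname{diag}(\lambda_i)$ and a unit vector $g_0$ with squared
entries $|l_i(0)|/\Lambda$.  Any $k$ gradient steps give $g_k=P(H)g_0$, where
$\deg P\le k$ and $P(0)=1$.  By Jensen's inequality,
\[
  \norm{g_k}\ge\frac1\Lambda\sum_i|l_i(0)|\,|P(\lambda_i)|
  \ge\frac{|P(0)|}{\Lambda}\ge c_\kappa^k .
\]
Since $k$ is arbitrary, an estimate \eqref{eq:main} with $W=I$ and constants
independent of the dimension must have $\rho\ge c_\kappa$.
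\end{remark}

\section{Conclusion}\label{sec:conclusion}

The factor $(\kappa-1)/(\kappa+1)$ shared by the weighted BB rules results
from keeping the weight fixed.  Two weighted quotients locate a spectral band
on which the gradient is not negligible, and steps anchored at such bands
force accelerated decay.  The interval between BB2 and BB1 already suffices
to reduce the order $\kappa$ to $\kappa^{2/3}$, uniformly in the initial
state and the dimension.  Wider ranges of power weights approach the optimal
Chebyshev factor.

We have not determined the best exponent for stepsizes between BB2 and BB1.
By Theorem~\ref{thm:main} and Remark~\ref{rem:optimal}, it lies in
$[1/2,2/3]$.  We also leave open whether an exponent below one is possible
when every step must be exactly BB1 or BB2.  All results assume exact
arithmetic, and the numerical behavior of the envelope rule has not been
studied here.

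\end{document}
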